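# The Exchange Rate between Communication Frequency and Message Length in Fixed-Dimensional Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated protocol can save communication rounds by sending longer messages. We determine the rate of this exchange for smooth non-convex losses in fixed dimension $d$, allowing arbitrary randomized encoders and unlimited local computation. Let $T=L\Delta/\epsilon$ be the order of the number of rounds that gradient descent needs to reach $\|\nabla f\|^2\le\epsilon$. For every $u\ge1$, we give a protocol that uses loss evaluations, messages of $\tilde O(u^d)$ bits, and
$$\tilde O\big(1+\sqrt T/u+T/u^3\big)$$
rounds. Conversely, with two heterogeneous workers, every protocol whose messages have at most $u^d/T^{20}$ bits needs this many rounds, up to logarithms. Hence the optimal message length for $T^\alpha$ rounds, $0<\alpha<1$, is $T^{d\beta+O(1)}$, where $\beta=\max\{1/2-\alpha,(1-\alpha)/3\}$ and the $O(1)$ term is independent of $d$. The price of saving rounds is polynomial, with a phase transition at $T^{1/4}$ rounds. Hidden constants depend on $d$, and the lower bound is informative only for $d>40$.

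## 1 Introduction

Federated Learning (FL) has two ways to spend less on communication: communicate less often, or send shorter messages. WingsFL [1] argues that they must be tuned together. Its analysis of FedAVG with $\tau$ local steps and Top-$k$ ratio $\delta$ gives a bound governed by $2^\tau/\delta^2$. Its scheduler holds this quantity fixed, so messages grow exponentially as rounds become rarer.

That exchange rate comes from an upper bound for one algorithm, which leaves two questions. 1) If any encoder and any amount of local work are allowed, how long must messages be to save a given factor in rounds? 2) Which protocol achieves this, and how much communication time does it need?

Two points of the trade-off are known for non-convex objectives. Gradient descent takes $O(T)$ rounds with gradient-sized messages. The trapping algorithm of Hollender and Zampetakis [3] takes logarithmically many rounds and $O(T^{(d-1)/2})$ function values. The compression lower bounds in [12, 13, 14] fix the compressor and restrict the algorithm, so they do not answer the first question.

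We show that the curve between these points is described by
$$\Phi(T,u)=1+\frac{\sqrt T}{u}+\frac{T}{u^3},$$
where $u^d$ is the message length. Our contributions are the following.

- **A protocol for every message length.** Branch-and-bound combined with sampling at all scales takes $\tilde O(\Phi(T,u))$ rounds with $\tilde O(u^d)$ bits per message.
- **A lower bound for all protocols.** Messages of $u^d/T^{20}$ bits require $\tilde\Omega(\Phi(T,u))$ rounds. We make no span, oracle or compressor assumption.
- **The optimal communication time.** With free local computation, messages of about one bandwidth-latency product are optimal, up to logarithms and a factor $T^{60/d}$.

All results hold for fixed $d$ as $T\to\infty$. They are worst-case statements, and the protocol is not intended for training large networks.

## 2 Preliminaries

### 2.1 Federated Learning

Worker $i\in[n]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$ and a weight $p_i>0$, with $\sum_ip_i=1$. The task is to find a point $\hat x$ with $\|\nabla f(\hat x)\|^2\le\epsilon$, where $f=\sum_ip_if_i$.

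### 2.2 Communication Protocols

An $(R,B)$-*protocol* has $R\ge1$ rounds. In each round, all workers simultaneously send $B\ge1$ bits to the server, which then broadcasts a message of any length. A worker's message is any measurable function of its entire loss, the earlier broadcasts and shared randomness. The server outputs $\hat x$. The protocol is *correct* if it succeeds with probability at least $2/3$ on every instance.

The symbols $O$ and $\Omega$ hide constants that depend on $d$. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log(nT)$, whose exponents may depend on $d$.

## 3 Theoretical Analysis of the Trade-off

All proofs are in the Appendix.

### 3.1 Regular Assumptions

**Assumption 1** ($L$-smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Bounded initial gap). $f(0)-\inf f\le\Delta$.

The parameters are known, and $T=L\Delta/\epsilon\ge2$.

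### 3.2 Theoretical Framework

We first give the intuition, in units where $L=\epsilon=1$. A valley of depth $h^2$ has width at least about $h$. One round of $u^d$ evaluations resolves any region to a $1/u$ fraction of its width.

*Upper bound.* Branch-and-bound follows a valley quickly unless $u^d$ cells of some width $h$ all look low. Those cells then form a large set, which sampling can hit from distance $u^2h$. So an obstacle to the first method is an opportunity for the second. Charging one against the other gives descent $u^3$ per round.

*Lower bound.* We build a narrow valley that passes through nested flat rooms. The exits of the smallest rooms are too wide to hide, so we delay their discovery with independently winding decoys. We then split the function between two workers so that neither share alone reveals anything about the route.

### 3.3 Round Complexity

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, for every $n$ and every $u\ge1$, there is a correct $(R,B)$-protocol with*
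$$R=\tilde O(\Phi(T,u)),\qquad B=\tilde O(u^d).$$
*Each worker only evaluates its loss, at $\tilde O(u^d)$ points per round.*

**Theorem 2** (Lower bound). *Let $n=2$, $p_1=p_2=1/2$ and $u\ge1$. Under Assumptions 1 and 2, every correct $(R,B)$-protocol with $B\le u^d/T^{20}$ has*
$$R=\tilde\Omega(\Phi(T,u)).$$
*This remains true under the promise $\sup_x\|\nabla f_i(x)-\nabla f(x)\|^2\le L\Delta$.*

**Theorem 3** (Exchange rate). *In the setting of Theorem 2, fix $d$ and $\alpha\in(0,1)$. Let $B^*$ be the least message length of a correct protocol with $\lceil T^\alpha\rceil$ rounds. As $T\to\infty$,*
$$T^{d\beta-20-o(1)}\le B^*\le T^{d\beta+o(1)},\qquad \beta=\max\Big\{\frac12-\alpha,\ \frac{1-\alpha}{3}\Big\}.$$

### 3.4 Analysis of the Trade-off

**Remark 1** (The price of infrequent communication). Let $\tau=T/R$ be the number of gradient steps that one round replaces. Up to the factor in Theorem 3, the message length is $\tau^{d/3}$ for $\tau\le T^{3/4}$, and $(\tau/\sqrt T)^d$ beyond that. In the first regime, the quantity to hold fixed is therefore $\tau/B^{3/d}$. This does not contradict [1], whose theorems are upper bounds and whose $\tau$ counts local steps rather than rounds saved.

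**Remark 2** (Gradient-sized messages). If $B=\tilde O(d)$, Theorem 2 gives $R\ge T^{1-60/d-o(1)}$. This covers logarithmic-precision gradients at every compression ratio $\delta\le1$, with any number of local steps.

## 4 Joint Optimization of Rounds and Message Length

Rescale so that $L=1$ and $\epsilon=C\log^2T$, for a sufficiently large constant $C$. Then $\Delta=T\epsilon$.

To *query* a point $y$, worker $i$ sends $\lfloor4np_i(f_i(y)-f_i(0))\rfloor$ modulo a large integer of size $\mathrm{poly}(nT)$. All queried points have norm $\mathrm{poly}(T)$, and $\|\nabla f(0)\|^2\le2\Delta$. So the server can recover the sum of these integers. With $O(\log(nT))$ bits per worker, it evaluates a fixed function $\tilde f$ satisfying
$$|\tilde f(y)-(f(y)-f(0))|\le1/4 .$$

Let $\ell=\lceil\log_2(\Delta+1)\rceil+2$. Let $\rho_0$ be the least power of two that is at least $24d\ell$. Put $Q=(C_1\ell^2u)^d$ for a sufficiently large constant $C_1$, and define
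$$\mathcal C(x,r)=\{y:\|y-x\|_\infty\le r\},\qquad D_A(G)=G(A+\log_2G).$$
A move from $x$ to $y$ has *gain* $G=\tilde f(x)-\tilde f(y)$. It is *legal* if $G\ge1$ and $\|y-x\|_\infty\le D_A(G)$.

**Algorithm 1: Descent**

1. Set $x=0$, $\Theta=\Delta+1$ and $A=4\ell$.
2. While $\Theta\ge5\ell\rho_0$, perform the following iteration.
   - Run Search$(\rho)$ in parallel for all powers of two $\rho\in[\rho_0,\Theta/(5\ell)]$.
   - For each radius $r=\Theta2^{-k}\ge1$, $k\ge0$, query $\lceil10\ell(20\ell u)^d\rceil$ uniform points of $\mathcal C(x,r)$.
   - If some Search$(\rho)$ returns EMPTY, set $\Theta\leftarrow\rho$ and $A\leftarrow A-3$. Otherwise, move to the legal queried point of largest gain.
3. Return $x$.

**Algorithm 2: Search$(\rho)$**

Start with the single cell $\mathcal C(x,D_A(\rho)-\rho)$. Repeat the following, where $h$ is the current side length.

1. Query all vertices. Keep the cells having a vertex with $\tilde f\le\tilde f(x)-\rho+dh^2$.
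2. If no cell is kept, return EMPTY. If more than $Q$ are kept, return OVERFLOW.
3. If $dh^2\le\rho/(6\ell)$, return SUCCESS. Otherwise, split each kept cell into $2^d$ equal cells.

As in [1], let a round cost a latency $t_{\rm lat}$ plus $B/b$, where $b$ is the upload bandwidth. We do not charge for local computation or broadcasts.

**Theorem 4** (Optimal communication time). *In the setting of Theorem 2, let $d\ge3$ and $W=b\,t_{\rm lat}\ge1$. The minimum of $R(t_{\rm lat}+B/b)$ over correct protocols lies between*
$$\tilde\Omega\big(T^{-60/d}\,t_{\rm lat}\,\Phi(T,W^{1/d})\big)\quad\text{and}\quad\tilde O\big(t_{\rm lat}\,\Phi(T,W^{1/d})\big).$$
*Algorithm 1 with $u=W^{1/d}$ attains the upper bound.*

## 5 Related Work

**Stationary Points in Low Dimension.** Gradient descent is oracle-optimal when the dimension grows with $T$ [2]. The fixed-dimensional problem was studied in [5, 4, 3]. Zhou et al. [6] study parallel rounds, including constantly many rounds on a cube. Brânzei and Li [7] prove round-query trade-offs for discrete local search. All of these are oracle results. Our hidden valley follows the hidden-path approach of [5, 4]. The two parts of our algorithm descend from Aldous's sampling [8] and from branch-and-bound as in [9].

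**Communication Lower Bounds.** Arjevani and Shamir [10] prove convex round lower bounds under a structural assumption, and ask for multi-round bounds without it. Theorem 2 is such a bound for non-convex losses. Assadi, Karpov and Zhang [11] give round-communication trade-offs for low-dimensional linear programs. The non-convex bounds in [12, 13, 14] concern specified compressors.

**Techniques.** Lemma 5 is a relative of pointer chasing [15]. It uses the cut-and-paste principle of [16] and a bound on the Fisher information in a message, as in [17]. Auxiliary variables that combine two players' inputs, as in Lemma 7, appear in communication lower bounds for local search and potential games [18, 19].

## 6 Conclusion

For smooth non-convex FL in fixed dimension, $\Phi(T,B^{1/d})$ describes the optimal number of rounds, up to logarithms and a factor $T^{20}$ in $B$. We have not removed that factor, so the small-dimensional case remains open. So do the dependence of the constants on $d$ and the effect of stochastic noise.

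## A Detailed Proof

### A.1 Technical Results

**Lemma 1.** *Let $h\ge1$.*

*(a) A cube of side $h$ containing $y$ has a vertex where $\tilde f\le\tilde f(y)+dh^2$.*

*(b) On at least half of the Euclidean ball of radius $h/2$ around $y$, we have $\tilde f\le\tilde f(y)+dh^2$.*

*Proof.* For (a), round each coordinate of $y$ without bias to obtain a random vertex $v$. Smoothness gives $\mathbb Ef(v)\le f(y)+dh^2/8$. For (b), use the half where $\langle\nabla f(y),\cdot-y\rangle\le0$. Passing to $\tilde f$ costs at most $1/2$. ∎

**Lemma 2.** *Let $\xi$ be a standard Gaussian vector and $\alpha(a)=\Pr(a+\eta\xi\in H)>0$. Then $\|\nabla\ln\alpha\|^2\le2\eta^{-2}\ln(1/\alpha)$.*

*Proof.* We have $\eta\nabla\ln\alpha=\mu:=\mathbb E[\xi\mid a+\eta\xi\in H]$. Jensen's inequality gives $e^{\|\mu\|^2}\le\mathbb Ee^{\langle\mu,\xi\rangle}/\alpha=e^{\|\mu\|^2/2}/\alpha$. ∎

### A.2 Key Lemmas to Prove Theorem 1

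A *phase* is a maximal sequence of iterations with the same $\Theta$. Since $\Theta$ at least halves between phases, there are at most $\ell$ of them, and $A\ge\ell$. On $[1,\Delta+1]$, the function $D_A$ is increasing and superadditive, with $D_A(G)\le5\ell G$ and $D_A'\le6\ell$.

**Lemma 3.** *Every iteration either ends its phase or gains at least $\rho_0/2$. The total gain of a phase is less than $\Theta$. The output satisfies $\|\nabla f\|^2\le\epsilon$.*

*Proof.* Every side length used by Search$(\rho)$ satisfies
$$h^2\ge\rho/(24d\ell)\ge1.\tag{1}$$
On SUCCESS, some vertex has gain at least $\rho-\rho/(6\ell)\ge\rho/2$. It is legal because $D_A(\rho-\rho/(6\ell))\ge D_A(\rho)-\rho$. Search$(\rho_0)$ has at most $(10\ell\rho_0)^d\le Q$ cells, so it cannot overflow. This proves the first claim.

We show that the starting point $x$ of every phase, and also the output, satisfies
$$\tilde f>\tilde f(x)-\Theta\quad\text{on }\mathcal C(x,D_A(\Theta)+2\Theta).\tag{2}$$
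Initially this follows from Assumption 2. If Search$(\rho)$ returns EMPTY, Lemma 1(a) gives $\tilde f>\tilde f(x)-\rho$ on the cube of radius $D_A(\rho)-\rho=D_{A-3}(\rho)+2\rho$. This is (2) for the new parameters.

While the total gain of a phase is below $\Theta$, the iterate is within $D_A(\Theta)$ of its starting point. Every query is within $\Theta$ of the iterate. By (2), the total gain therefore stays below $\Theta$.

At termination, $\Theta=O(\ell^2)$. Put $g=\|\nabla f(x)\|$. A gradient step of length $s=\min\{g,2\Theta\}$ decreases $f$ by at least $sg/2$. So (2) gives $sg<2\Theta+1$, and hence $g^2=O(\ell^2)$. This is at most $\epsilon$ when $C$ is large. ∎

Let $x_j$ be the point at iteration $j$. Put $v_j=\tilde f(x_j)$ and $G_j=v_j-v_{j+1}$. For integers $1\le G\le\Theta/(5\ell)$, define
$$Z_j(G)=\{y\in\mathcal C(x_j,D_A(G)):\tilde f(y)\le v_j-G\}.$$
All its points are legal moves, and it lies in a sampling cube of volume at most $(20\ell G)^d$. If its volume exceeds $(G/u)^d$, the samples miss it with conditional probability at most $e^{-10\ell}$. There are at most $4^\ell$ pairs $(j,G)$. Thus, with probability at least $0.9$, every iteration that moves satisfies
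$$\operatorname{vol}Z_j(G)>(G/u)^d\ \Longrightarrow\ G_j\ge G.\tag{3}$$

**Lemma 4.** *Assume (3). Suppose Search$(\rho)$ overflows at side length $h$ in iteration $i$. Then $h\le\rho/u$. Moreover, if $j<i$ is in the same phase and*
$$S:=v_j-v_i\le U:=\min\{u^2h,\ \Theta/(5\ell)\},$$
*then*
$$S-\max_{j\le k<i}G_k\le E:=6\ell(2dh^2+1)+10\ell\rho .$$

*Proof.* Overflow implies $(10\ell\rho/h)^d>Q$, so $h\le\rho/u$.

It also gives more than $Q/2^d$ distinct grid vertices with $\tilde f\le v_i+dh^2$. Their half-balls from Lemma 1(b) have disjoint interiors. For large $C_1$, their union $Y$ satisfies
$$\operatorname{vol}Y>(uh)^d,\qquad Y\subset\mathcal C(x_i,10\ell\rho),\qquad\tilde f\le v_i+2dh^2\ \text{ on }Y.$$

Suppose that $S-\max_kG_k>E$. Every gain other than the largest is at most $S/2$. Hence
$$\|x_i-x_j\|_\infty\le\sum_kD_A(G_k)=D_A(S)-\sum_kG_k\log_2\frac S{G_k}<D_A(S)-E.$$
Put $G=\lfloor S-2dh^2\rfloor\ge1$. Every point of $Y$ is within $D_A(S)-6\ell(2dh^2+1)\le D_A(G)$ of $x_j$. Thus $Y\subset Z_j(G)$. Since $G\le u^2h$, (3) gives $G_j\ge G$. But then $S-G_j\le2dh^2+1\le E$, a contradiction. ∎

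**Proof of Theorem 1.** Assume (3) and fix a phase. At most $20\ell$ moves gain $\Theta/(20\ell)$ or more. Every other move has $\rho/4\le G_i<\rho/2$ for some searched scale $\rho$. That search must have overflowed, at some side length $h$. Call $(\rho,h)$ the type of the move. There are $O(\ell^2)$ types.

Fix a type. Cut the range of values of the phase into at most $1+\Theta/U$ intervals of length $U$. In each interval, apply Lemma 4 to the first and last moves of this type that start there. There are at most $2+4E/\rho$ such moves, which is $\tilde O(h^2/\rho)$ by (1). The number of moves of the type is therefore
$$\tilde O\Big(\Big(1+\frac{\Theta}{u^2h}\Big)\frac{h^2}\rho\Big)=\tilde O\Big(\frac\rho{u^2}+\frac\Theta{u^3}\Big).$$
It is also at most $4\Theta/\rho$. Since $\min\{\rho/u^2,\Theta/\rho\}\le\sqrt\Theta/u$, the total number of iterations is $\tilde O(\Phi(T,u))$.

An iteration takes $O(\ell)$ rounds of $\tilde O(u^d)$ queries. Stopping the protocol at this round bound gives success probability at least $0.9$. ∎

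### A.3 Key Lemmas to Prove Theorem 2

#### A.3.1 A communication game

Let $S_0,\dots,S_K$ be random disjoint subsets of a finite set $\mathcal E$, and put $U_j=S_0\cup\dots\cup S_j$. Call the sequence *$N$-spread* if
$$\mathbb E\Big[\max_e\Pr(e\in S_j\mid U_{j-2})\Big]\le\frac1N\qquad(2\le j\le K).$$

Let $X$ be uniform on $(\mathbb R/2\pi\mathbb Z)^{\mathcal E}$. In the *angle game*, the two workers receive
$$\vartheta^1=X+\eta\xi^1,\qquad\vartheta^2=X+\pi\mathbf 1_{U_K}+\eta\xi^2\pmod{2\pi}.$$
Here $\xi^1,\xi^2$ are standard Gaussian, and $X,\xi^1,\xi^2$ and the sequence are mutually independent. The server must name an element of $S_K$.

**Lemma 5.** *If the sequence is $N$-spread and $R\le K-2$, every $(R,B)$-protocol wins with probability at most*
$$\frac1N+\frac{24KR}\eta\sqrt{\frac{RB}N}.$$

*Proof.* Fix the shared randomness and let both workers see all earlier messages. Given inputs $a,b$ before noise, an $r$-round transcript $\Pi$ has probability $\alpha_r(\Pi;a)\beta_r(\Pi;b)$. Each factor is the probability, over that worker's noise, that its messages agree with $\Pi$. The factor $\alpha_r$ does not depend on worker 2's last message, and summing it over worker 1's last message gives $\alpha_{r-1}$. The symmetric statements hold for $\beta_r$.

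*Paths of inputs.* Let $\sigma_j$ have entries $\pm\pi$ on $S_j$, with independent uniform signs, and zero elsewhere. Put $b_j=X+\sigma_0+\dots+\sigma_j$. The true inputs before noise are $(X,b_K)$. For $2\le j\le K$ and $\theta\in[0,1]$, define the segments
$$\begin{aligned}A_j&=X+\sigma_{j-1}+\theta\sigma_j,& B_j&=b_{j-1}+\theta\sigma_j,\\ A_j'&=X+\theta\sigma_j,& B_j'&=b_{j-2}+\theta\sigma_j.\end{aligned}$$
Two points in the same row with the same $\theta$ are *partners*. Partners differ by $\pi\mathbf 1_{U_{j-2}}$ modulo $2\pi$. For $1\le r\le R$, set
$$\mathcal A_r=\bigcup_{j>r}A_j'\cup\bigcup_{j>r+1}A_j,\qquad\mathcal B_r=\bigcup_{j>r}B_j\cup\bigcup_{j>r+1}B_j'.$$
Each is a connected union of at most $2K$ segments, joined at their endpoints. Both decrease with $r$. For $r\ge2$, the partners of $\mathcal A_r$ lie in $\mathcal B_{r-1}$, and those of $\mathcal B_r$ lie in $\mathcal A_{r-1}$.

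*The common part of the transcript laws.* Define
$$\underline\alpha_r=\min_{\mathcal A_r}\alpha_r,\qquad\underline\beta_r=\min_{\mathcal B_r}\beta_r,\qquad M_r=\sum_\Pi\underline\alpha_r(\Pi)\underline\beta_r(\Pi),$$
with $\underline\alpha_0=\underline\beta_0=M_0=1$.

For an $(r-1)$-round transcript $\Pi$, let $V_1(\Pi)$ be the sum of $\int_0^1|\partial_\theta\alpha_r|\,d\theta$ over the segments of $\mathcal A_r$ and over worker 1's next message. Define $V_2$ in the same way for worker 2. Comparing each minimum with the value at $X$ shows that the sum of $\underline\alpha_r$ over worker 1's next message is at least $(\underline\alpha_{r-1}-V_1)_+$. The same holds for worker 2, using $b_K$. Therefore
$$M_{r-1}-M_r\le\sum_\Pi\big(\underline\beta_{r-1}V_1+\underline\alpha_{r-1}V_2\big).\tag{4}$$

*The cost of one segment.* Take a point $a$ on a segment of $\mathcal A_r$ with index $j$, and let $b$ be its partner. Let $\omega$ denote $\Pi$ together with worker 1's next message. Then $P(\omega)=\alpha_r(\omega;a)\beta_{r-1}(\Pi;b)$ is a probability distribution on at most $2^{2RB}$ outcomes. Put $g(\omega)=\nabla_a\ln\alpha_r(\omega;a)$.

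Since $\underline\beta_{r-1}\le\beta_{r-1}(\cdot\,;b)$, the integrand in (4) at $a$ is at most $\sum_\omega P(\omega)|\langle g(\omega),\sigma_j\rangle|$. By Lemma 2,
$$\sum_\omega P(\omega)\|g(\omega)\|^2\le\frac2{\eta^2}\sum_\omega P(\omega)\ln\frac1{P(\omega)}\le\frac{4RB\ln2}{\eta^2}.$$

The point $a$ is uniform and independent of the sets and signs. Also, $P$ and $g$ are determined by $(a,U_{j-2})$. The independent signs give
$$\mathbb E\big[\langle g,\sigma_j\rangle^2\mid a,U_{j-2}\big]\le\pi^2\|g\|^2\max_e\Pr(e\in S_j\mid U_{j-2}).$$
By Cauchy–Schwarz, the segment contributes at most $6\eta^{-1}\sqrt{RB/N}$ in expectation. Segments of $\mathcal B_r$ are handled in the same way. Thus
$$\mathbb E(1-M_R)\le24KR\,\eta^{-1}\sqrt{RB/N}.$$

Both $b_K$ and $b_{K-2}$ lie in $\mathcal B_R$. So the transcript laws at $(X,b_K)$ and $(X,b_{K-2})$ are within total variation distance $1-M_R$. At the second pair, the output is independent of $S_K$ given $U_{K-2}$, and it wins with probability at most $1/N$. ∎

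#### A.3.2 The hard landscape

Let $T'$ be large. Let $u$ be a power of four with $T'^{1/d}\le u\le\sqrt{T'}$. Put $J=1$ if $T'<u^4$. Otherwise define $J\ge2$ by $u^{J+2}\le T'<u^{J+3}$. In this subsection, $\ell=\log T'$.

**Lemma 6.** *For $1\le m\le d$, there exist a function $F_0$ on $\mathbb R^{m+1}$, nonnegative $C^2$ functions $(\phi_e)_{e\in\mathcal E}$ called atoms, and random disjoint sets $S_0,\dots,S_K\subset\mathcal E$, with*
$$|\mathcal E|\le T'^{O(d)},\qquad 2\le K=\Theta\big(\sqrt{T'}/u+T'/u^3\big).$$
*Only the sets are random. Writing $F=F_0-\sum_{e\in U_K}\phi_e$, the following hold.*

1. *$F_0$ is $\tilde O(1)$-smooth, $F_0(0)-\inf F_0=O(T')$, and all atoms vanish at $0$.*
2. *The atoms form at most $5J+3$ classes. Each class has a scale $1\le\varrho\le\sqrt{T'}$. Its atoms satisfy $\phi_e=\tilde O(\varrho^2)$ and $\|\nabla^2\phi_e\|=\tilde O(1)$, and their supports are $\Omega(\varrho)$ apart.*
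3. *There is a constant $c_0>0$ such that, from any point where $\|\nabla F\|\le c_0/\ell$, one can name an element of $S_K$ without knowing the sets.*
4. *The sequence is $\Omega(u^{m-1})$-spread.*

*Proof.* **Step 1: wells.** Write points as $(t,x)\in\mathbb R\times\mathbb R^m$, and call $t$ time. Let $\theta(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by constants. Put $\chi(x)=1-\theta(2\|x\|-1)$.

A *well* with depth $a(t)\ge0$, center $c(t)$ and radius $r(t)$ is the function $a\,\chi((x-c)/r)$. Its *size* is $8r$. Its *floor* is the concentric ball of radius $r/2$. After an initial stage we will have
$$F(t,x)=t+\omega(x)-\sum\text{wells}.\tag{5}$$
One well is the *core*, whose depth grows at rate $2$. Apart from this growth, depths change only when stated.

Put $q=\sqrt u$, and let $\Lambda$ be the least power of two that is at least $100\sqrt m$. Define the following parameters.

- If $J\ge2$, put $s_1=q^4$, $s_2=q^5$ and $s_j=u^j$ for $j\ge3$. Put $D_j=u^{j+2}$ and $M=\lfloor T'/D_J\rfloor<u$.
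- If $J=1$, let $M$ be the largest power of two at most $\sqrt{T'}/u$. Put $s_1=uM$ and $D_1=u^2M$.

Let $D=D_J$ and $\omega(x)=(\|x\|-D)_+^2$. For $t\le D$, set
$$F=-t+2t\,\theta(t/D)\big(1-\chi(x/(4D))\big)+\omega(x).$$
At $t=D$ this has the form (5), with a core of depth $2t$. During $[D,2D]$, shrink the core to size $s_J$.

Later time is divided into *slots*. Operations take place in the second half of a slot, unless stated otherwise. All changes, including the initial shrinking, are interpolated using $\theta$.

To *add* a nonnegative vector $v\in s\mathbb Z^m$ to the center of a well of size $s$, use one slot per coordinate and per binary place between $s$ and the slot length. Proceed from the most significant place, and use a slot even when the digit is zero. Subtraction is defined in the same way. To *jump* from $o+v$ to $o+v'$, first add $v'$ and then subtract $v$. A jump takes $O(\ell)$ slots.

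**Step 2: the route.** A *level-$j$ key* is an independent uniform element of $(D_j/u)\{0,\dots,u/\Lambda-1\}^m$.

The procedure Maze$(j,M')$ starts with a core of size $s_j$ at a point $o$. It repeats $M'+1$ times: draw a level-$j$ key $z$ and jump to $o+z$, using slots of length $D_j$. If $j\ge2$, every jump but the last is followed by three operations.

- *Open.* In one slot of length $D_j$, split the core into a new core of depth $D_j$ and a *room* holding the remaining depth. Expand the room to size $u^{j+1}$ and shrink the core to size $s_{j-1}$.
- *Recurse.* Run Maze$(j-1,u)$.
- *Close.* If $j\ge3$, use one slot of length $D_j$. First expand the core to size $s_j$, then transfer the room's depth to it. If $j=2$, use the procedure below.

To close a level-2 room with center $c$, let $I=\{0,\dots,q/\Lambda-1\}^m$.

(E1) Draw a uniform *exit key* $(b^*,\zeta)\in I\times q^4I$. Jump the core to $c+q^5b^*+\zeta$, using slots of length $u^3$.

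(E2) For every $b\in I$, create a well of size $q^5$ at $c+q^5b$, called a *ferry*. In one slot of length $u^4$, reduce the room's depth to zero while increasing every ferry's depth by the same amount. During (E3) and (E4), the core moves together with ferry $b^*$.

(E3) Simultaneously for all $b$, add $q^6b$ to the center of ferry $b$, using slots of length $u^4$.

(E4) Put $w_0^b=q^5b$. For $s=1,\dots,u+2$, each ferry draws $w_s^b$ uniformly from $q^5I$. It jumps from $c+q^6b+w^b_{s-1}$ to $c+q^6b+w_s^b$, using slots of length $u^3$.

(E5) Subtract $\zeta$ from the core's center, using slots of length $u^3$. In one slot of length $u^4$, expand the core to size $q^5$ and merge it with ferry $b^*$.

*Stage $0$* of a ferry starts with (E2). Its *stage $s\ge1$* starts once $w_s^b$ has been added. Each ferry $b\ne b^*$ draws a uniform lifetime in $\{0,\dots,u\}$. After the stage with that number, its depth falls to zero in the first half of the next slot. All draws are independent.

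The full route is Maze$(J,M)$ followed by one idle slot of length $D$. The core's depth then falls to zero in a further time $D/2$. The schedule of slots is deterministic, as are the size and depth of any well present at a given place in it.

**Step 3: geometry.** By induction, Maze$(j,M')$ lasts $O(\ell M'D_j)$. So all depths are $O(\ell T')$. We have $uD_j\le s_j^2$ for all $j$ if $J\ge2$, and $MD_1=s_1^2$ if $J=1$. Hence every well always satisfies
$$a=O(\ell r^2).\tag{6}$$

During Maze$(j,\cdot)$, and during (E1) when $j=1$, all centers lie in $o+[0,3D_j/\Lambda]^m$. So the wells stay on the floor of the enclosing room.

Ferries remain disjoint. In (E3), processing the most significant digits first preserves every coordinate's order, and never reduces a gap below its initial value. In (E4), ferry $b$ has its center in $c+q^6b+[0,2q^6/\Lambda]^m$.

Consequently, any two wells are disjoint, or are concentric, or one lies on the floor of the other.

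**Step 4: atoms, and properties 1 and 2.** Cut each core and ferry into one atom per slot. In the first half of each slot, multiply the outgoing atoms by $1-\theta$ and the incoming atoms by $\theta$, with time suitably rescaled. A room is a single atom, fading in during its opening slot. These fades do not change the sum in (5). The deterministic initial core belongs to $F_0$.

Let $s$ be the largest size of an atom's well. By construction, the atom's starting center lies in $s\mathbb Z^m\cap[0,D]^m$. The atom is determined by this center, its starting slot, its kind, and at most one binary digit describing its motion. Let $\mathcal E$ contain all choices of these data.

Every change or fade of a well takes time at least a constant multiple of its radius. Thus $c',r'=O(1)$ and $c'',r''=O(1/r)$. Including the fades, (6) gives $a'=O(\ell r)$ and $a''=O(\ell)$. Each atom therefore has Hessian $O(\ell)$. The same estimates, together with the formula for $t\le D$, give property 1.

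Classify core atoms by $s$, slot parity and digit, giving at most $4J$ classes. Classify ferry atoms in the same way, giving four classes. Classify rooms by level. Give each class the scale $\varrho=\min\{s,\sqrt{T'}\}$.

Two atoms of a class that start in the same slot are lattice translates, of radius at most $s/8$, moving at bounded speed. Two that start in different slots are separated by at least half a slot, whose length is at least $s$. In both cases their supports are $\Omega(s)$ apart. This proves property 2.

**Step 5: property 3.** For $t\le D$, we have $\partial_tF=-1$ when $\|x\|\le2D$, and $\|\nabla_xF\|\ge2D$ otherwise.

Now fix a point with $t>D$, before the final fade. Outside all wells, $\partial_tF=1$. Otherwise, list the wells containing the point from outermost to innermost, with the core last if it is present. Write $\chi_1\ge\dots\ge\chi_k$ for their bump values, and put $\chi_{k+1}=0$ and $H_i=a_1+\dots+a_i$.

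By Step 3, wells with nonzero spatial gradient at this point are concentric. Their contributions to $\nabla_xF$ point in the same direction. So does $\nabla\omega$ where it meets the initial core. Since centers and radii have bounded speed,
$$\partial_tF=1-\sum_{i=1}^kH_i'(\chi_i-\chi_{i+1})+O(\|\nabla_xF\|).\tag{7}$$
By construction, $H_i'=2$ for the core and $H_i'\le0$ for every other well.

If the core is absent, or its bump value is at most $1/4$, then (7) gives
$$\partial_tF\ge\tfrac12-O(\|\nabla_xF\|).$$

Otherwise, let $a$ and $r$ be the core's depth and radius. We have $1-\chi=O(\|\nabla\chi\|)$ wherever $\chi\ge1/4$. Hence $1-\chi_k=O(r/a)\|\nabla_xF\|$. Put $\Gamma=\max_{i<k}|H_i'|$, with $\Gamma=0$ if $k=1$. Then
$$\partial_tF\le-1+O\big(1+(2+\Gamma)r/a\big)\|\nabla_xF\|.$$
We always have $r/a=O(1)$. Moreover, $\Gamma>0$ only while a room's depth is being transferred. At those times, $\Gamma=O(\ell u)$ and $r/a\le u^{-2}$.

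In both cases, $\|\nabla F\|=\Omega(1/\ell)$. During and after the final fade, $\partial_tF=1$ outside the last atom. So any point with a smaller gradient lies in that atom's support. The candidate atoms of the idle slot have disjoint supports, so the point identifies the last atom. Step 6 places this atom in $S_K$.

**Step 6: property 4.** Number all keys, including exit keys, as $1,\dots,K$ in the order drawn. Then $K=\Theta(Mu^{J-1})$, which has the required order. *Epoch $i$* starts once key $i$ has been added, and ends when epoch $i+1$ starts. Epoch $0$ starts at time $2D$, and epoch $K$ runs to the end.

Put each core or room atom used by $F$ into $S_i$ if it starts in epoch $i$. For a level-2 room opened in epoch $i_0$, the exit key has number $i_0+u+2$. Put the stage-$s$ atoms of ferry $b^*$ into $S_{i_0+s}$. Put all atoms of the other ferries into $S_{i_0}$.

Fix $i\ge2$ and $e\in\mathcal E$. The atom $e$ specifies a slot and a starting center. Conditioning on more than $U_{i-2}$ can only increase the expected maximum in the definition of spread. There are three cases.

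*(a) Key $i$ is a level key, and $e$ is a core or room atom.* The set $U_{i-2}$ does not depend on key $i$. A jump adds the new vector before subtracting the old one. So throughout epoch $i$, the center is key $i$ plus a function of the other variables. Given those variables, the probability that $e\in S_i$ is at most $(\Lambda/u)^m$.

*(b) $i=i_0$, and $e$ is a ferry atom.* At the start of any slot, the expected number of ferries whose center has a given residue modulo $q^6\mathbb Z^m$ is at most one. Indeed, in stage $0$ the residues are the distinct vectors $q^5b$, plus partial sums of $w_1^b$ whose law does not depend on $b$. In stage $s\ge1$, the summand $w_s^b$ makes each residue have probability at most $1/|I|$.

For a ferry with the correct residue, at most one value of key $i_0$ gives the specified center. This key and the room's ferry variables are independent of everything drawn earlier. So the probability is again at most $(\Lambda/u)^m$.

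*(c) $i=i_0+s$ with $1\le s\le u+2$, and $e$ is a ferry atom; or $s=u+2$ and $e$ is a core atom.* Condition on all level keys and on the variables of the other rooms. If $s=1$, then $b^*$ is still uniform.

If $s\ge2$, also condition on the last stage of each ferry that appears in $U_{i-2}$, and on the vectors $w$ used up to the end of that stage. Ferry $b^*$ appears to end after stage $s-2$, exactly like another ferry with that lifetime. Thus $b^*$ is uniform among the ferries with this apparent lifetime. Their number is $1+\mathrm{Bin}(|I|-1,1/(u+1))$, whose reciprocal has mean at most $(u+1)/|I|$.

Given this information and $b^*$, the vectors $w_s^{b^*}$ and $\zeta$ are still independent and uniform. For a ferry atom, the center determines $b^*$, and then determines $w_s^{b^*}$ once the remaining variables are fixed. For a core atom before (E5), it determines $(b^*,\zeta)$. For a core atom from (E5) onward, it determines $(b^*,w_{u+2}^{b^*})$ once $\zeta$ is fixed. The expected maximum probability is therefore at most
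$$(u+1)/|I|^2=O(u^{1-m}).$$

Adding the three bounds proves property 4. ∎

#### A.3.3 Splitting the landscape

**Lemma 7.** *From angle vectors $\vartheta^1$ and $\vartheta^2$, the two workers can separately build $\tilde O(1)$-smooth functions $f_1,f_2$ of $(y,z)\in\mathbb R^{m+1}\times\mathbb R^{10J+6}$. Their average $f$ satisfies*
$$f(0)-\inf f=\tilde O(T'),\qquad\|\nabla f_i-\nabla f\|^2=\tilde O(T').$$
*Moreover, whenever $\|\nabla f(y,z)\|\le1$, we have $\|\nabla\hat F(y)\|\le\tilde O(1)\,\|\nabla f(y,z)\|$, where*
$$\hat F=F_0-\sum_e\frac{1-\cos(\vartheta_e^1-\vartheta_e^2)}2\,\phi_e .$$

*Proof.* Consider a class $c$ with scale $\varrho$. Nonnegativity and the Hessian bound give $\|\nabla\phi_e\|=\tilde O(\varrho)$. By the separation of supports, mollification gives functions $\psi_e\in[0,1]$ with disjoint supports within the class. They equal one on the support of $\phi_e$ and have $k$-th derivatives $O(\varrho^{-k})$ for $k=1,2$.

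Writing $\mathbf e(\vartheta)=(\cos\vartheta,\sin\vartheta)$, define
$$V_c^1=-\sum_{e\in c}\frac{\phi_e}{2\varrho}\,\mathbf e(\vartheta_e^1),\qquad V_c^2=\sum_{e\in c}\varrho\,\psi_e\,\mathbf e(\vartheta_e^2).$$
Both have $k$-th derivatives $\tilde O(\varrho^{1-k})$ for $k=0,1,2$. Fix $H=\tilde O(\varrho)$, with $H\ge\varrho$, that exceeds $\|V_c^1+V_c^2\|+1$ for all angles and points.

Let $p$ be a smooth bounded odd function with $p(s)=s$ on $[-1,1]$, $0\le p'\le1$, and $p''$ bounded. Let $P_c:\mathbb R^2\to\mathbb R^2$ apply $Hp(\cdot/H)$ to each coordinate. Give each of the $5J+3$ classes, possibly empty, a variable $z_c\in\mathbb R^2$. Set
$$f_i=F_0-\frac12\sum_e\phi_e+\sum_c\Big(\frac12\|z_c\|^2-2\langle P_c(z_c),V_c^i\rangle+\|V_c^i\|^2\Big).$$
The derivative bounds give the stated smoothness and gradient dissimilarity.

Put $V_c=V_c^1+V_c^2$. Since $\langle V_c^1,V_c^2\rangle=-\frac12\sum_{e\in c}\phi_e\cos(\vartheta_e^1-\vartheta_e^2)$, we have
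$$f=\hat F+\sum_c\Big(\frac12\|z_c\|^2-\langle P_c(z_c),V_c\rangle+\frac12\|V_c\|^2\Big).$$
Each bracket is nonnegative because $\|P_c(z_c)\|\le\|z_c\|$, and it is $\tilde O(T')$ at $z=0$. At most one atom per class is nonzero at any point. This gives the bound on the initial gap.

Finally, if $\|\nabla f\|\le1$, then $\|z_c\|\le\|V_c\|+1<H$. So $P_c$ is locally the identity, and locally $f=\hat F+\frac12\sum_c\|z_c-V_c\|^2$. It follows that
$$\nabla\hat F=\nabla_yf+\sum_c(\nabla V_c)^{\top}\nabla_{z_c}f,$$
which proves the last claim. ∎

**Proof of Theorem 2.** We may assume that $T$ is large. Let $T'=T/(\log T)^{C_2}$ for a sufficiently large constant $C_2$. Round $u$ up to a power of four. This preserves the hypothesis and changes $\Phi$ by at most a constant factor. Since $B\ge1$, we have $u^d\ge T^{20}$. If $u>\sqrt{T'}$, then $\Phi=\tilde O(1)$ and there is nothing to prove.

Otherwise, define $J$ as in A.3.2. Then $u^{10J+8}\le T^{10}\le u^{d/2}$, so $m=d-10J-7$ is positive. Lemmas 6 and 7 give instances in dimension $d$, with spread
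$$N=\Omega(u^{d-10J-8})=\Omega(BT^{10}).$$

Draw the angles from the angle game with $\eta=T^{-1/2}$. With probability at least $0.99$, every noise coordinate is $\tilde O(\eta)$. Each coefficient in $\hat F$ is then within $\tilde O(1/T)$ of $\mathbf 1_{U_K}(e)$. Therefore
$$\sup\|\nabla\hat F-\nabla F\|=\tilde O(T^{-1/2}).$$
By Lemma 7 and property 3, there is $g_0\ge1/\mathrm{polylog}\,T$ such that, on this event, any point with $\|\nabla f\|\le g_0$ identifies an element of $S_K$.

Rescale values and arguments so that the smoothness bound becomes $L$ and $g_0^2$ becomes $\epsilon$. The initial gap becomes $\tilde O(T')\epsilon/L$, and the squared gradient dissimilarity becomes $\tilde O(T')\epsilon$. For large $C_2$, these are at most $\Delta$ and $L\Delta$, respectively.

A correct protocol therefore wins the angle game with probability at least $0.65$. If $R\le K-2$, then $R,K\le T$, and Lemma 5 bounds that probability by $O(T^{-2})$. Hence $R\ge K-1=\tilde\Omega(\Phi(T,u))$. ∎

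### A.4 Proof of Theorems 3 and 4

For fixed $0<\gamma<\beta$, we have
$$\Phi(T,T^{\beta+\gamma})\le1+2T^{\alpha-\gamma},\qquad\Phi(T,T^{\beta-\gamma})\ge T^{\alpha+\gamma}.$$
Apply Theorems 1 and 2 with these two values of $u$, and let $\gamma\to0$. This proves Theorem 3.

The upper bound in Theorem 4 is Theorem 1 with $u=W^{1/d}$. For the lower bound, take any correct $(R,B)$-protocol and put $\lambda=(1+B/W)^{1/d}T^{20/d}$. Theorem 2 applies with $u=\lambda W^{1/d}$, and
$$\Phi(T,u)\ge\frac{\Phi(T,W^{1/d})}{\lambda^3}\ge\frac{T^{-60/d}\,\Phi(T,W^{1/d})}{1+B/W}.$$
Multiplying by the cost $t_{\rm lat}(1+B/W)$ of one round completes the proof. ∎
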